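\documentclass[]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Imn}{Im}
\DeclareMathOperator{\Rem}{Re}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[]{On the Limits of Super-Linear Stability in Fourier Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Phase Retrieval, Stability, Logarithmic Integral, Lacunary Series}
\subjclass[2020]{42B10, 42A55, 45Q05}

\begin{abstract}
Steinerberger bounded $\|f-g\|_{L^2}$ by three terms: the distance between $|\widehat f|$ and $|\widehat g|$, a term that accounts for translations, and a function $h_f$ of $\|f-g\|_{L^1}$. The last term can vanish faster than linearly, and we ask how small it can be made. If $0\neq f\in L^1(\mathbb R^n)\cap L^2(\mathbb R^n)$ and a nondecreasing function $\omega$ can replace $h_f$, with any constants in front of the other two terms, then
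$$\int_0^1\log\omega(\varepsilon)\,d\varepsilon>-\infty.$$
Conversely, let $\omega(\varepsilon)=e^{-\theta(\varepsilon)/\varepsilon}$ satisfy this condition, with $\theta\geq0$ nondecreasing. In every dimension we construct an $f$ for which $\omega$ can replace $h_f$ near $0$, although $h_f(\varepsilon)\geq\varepsilon^{\alpha}$ for a prescribed $\alpha>0$.
\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction}
The Fourier phase retrieval problem asks what the modulus of
$\widehat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$
reveals about $f$. We refer to \cite{grohs} for a survey and to \cite{al, cahill} for the instability of phase retrieval in infinite dimensions. Since the sign of $\widehat f$ can be reversed on any set without changing the data, a stability estimate requires additional information.

Steinerberger \cite{stein} showed that closeness in $L^p$, for some $1\leq p<2$, is information of this kind. We are mainly concerned with $p=1$. Write
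$$D(f,g)=\big\||\widehat f|-|\widehat g|\big\|_{L^2},\qquad J(f,g)=\big\|\Imn\big(\overline{\widehat f}\,|\widehat f|^{-1}\widehat g\big)\big\|_{L^2},$$
where $\overline{\widehat f}|\widehat f|^{-1}$ is read as $1$ at the zeros of $\widehat f$. His estimate\footnote{The term $J$ is printed with a square in the main theorem of the arXiv version of \cite{stein}. The proof given there yields the first power, as in the corollaries of that paper.} states that, for all $f,g\in L^1(\mathbb R^n)\cap L^2(\mathbb R^n)$,
\begin{equation}\label{eq:st}
\|f-g\|_{L^2}\leq 2D(f,g)+2J(f,g)+h_f(\|f-g\|_{L^1}),
\end{equation}
where
$$h_f(\varepsilon)=\Big(8\int_{|\widehat f|\leq10\varepsilon}|\widehat f|^2\,d\xi\Big)^{1/2}.$$
He noticed that the stability can be \emph{super-linear}: the Fej\'er kernel $(1-\cos x)x^{-2}$ has $h_f(\varepsilon)\lesssim\varepsilon^{3/2}$. He also raised the possibility that the estimate is optimal up to constants.

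Railo \cite{railo} later proved Sobolev variants that do not contain $J$, and improved the constants when $\widehat f$ is supported on a set of finite measure. His bounds are linear in the a priori distance. Without $J$ nothing faster is possible, as $g=e^{it}f$ shows.

We study how fast the last term in \eqref{eq:st} can vanish when $h_f$ is replaced by the best possible function. There is a barrier that applies to every $f\neq0$ and lies just short of $e^{-1/\varepsilon}$. It is sharp in every dimension, and the functions that show this are ones for which \eqref{eq:st} gives no better than a small H\"older exponent. We know of no earlier lower bound valid for all $f$.

\section{The Result}
\subsection{The simplest case.}
The following special case contains no parameters.
\begin{quote}
\textbf{Fact.} Let $0\neq f\in L^1(\mathbb R^n)\cap L^2(\mathbb R^n)$. For every sufficiently small $\varepsilon>0$ there is a function $g$ such that
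\begin{enumerate}
\item $\|f-g\|_{L^1}\leq\varepsilon$,
\item $D(f,g)+J(f,g)$ is less than one percent of $\|f-g\|_{L^2}$, and
\item $\|f-g\|_{L^2}\geq e^{-1/\varepsilon}$.
\end{enumerate}
\end{quote}
The exact position of the barrier is given by an integral test.

\begin{corollary}\label{cor:test}
Let $n\geq1$, $A\geq2$, and let $\theta:(0,1]\to[0,\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item There is a nonzero $f\in L^1(\mathbb R^n)\cap L^2(\mathbb R^n)$ such that, for all sufficiently small $\varepsilon>0$ and all $g\in L^1\cap L^2$ with $\|f-g\|_{L^1}\leq\varepsilon$,
$$\|f-g\|_{L^2}\leq A\,D(f,g)+A\,J(f,g)+e^{-\theta(\varepsilon)/\varepsilon}.$$
\item $\int_0^1\theta(\varepsilon)\,\varepsilon^{-1}d\varepsilon<\infty$.
\end{enumerate}
\end{corollary}

For example, the rate $\exp(-\varepsilon^{-1}\log^{-\beta}(1/\varepsilon))$ occurs exactly when $\beta>1$. The criterion has the same shape as Ingham's theorem \cite{ingham} on the Fourier decay of compactly supported functions, although no support condition appears here.

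If $f$ decays at a polynomial rate, then the barrier is polynomial as well.

\begin{corollary}\label{cor:decay}
Suppose that $f\neq0$ and $|f(x)|\lesssim(1+|x|)^{-s}$ for some $s>n$. If, for some constants $A,C$ and all $g\in L^1\cap L^2$,
$$\|f-g\|_{L^2}\leq A\,D(f,g)+A\,J(f,g)+C\|f-g\|_{L^1}^{\beta},$$
then $\beta\leq(2s-n)/(2s-2n)$.
\end{corollary}

For $n=1$ and $s=2$ this gives $\beta\leq3/2$. Thus the exponent found in \cite{stein} for the Fej\'er kernel is optimal, and no nonzero function with the same decay does better.

\subsection{The General Result.}
For $f\in L^1\cap L^2$ and $A\geq1$, define
$$\omega_{f,A}(\varepsilon)=\sup\big\{\|f-g\|_{L^2}-A\,D(f,g)-A\,J(f,g)\big\},$$
where the supremum is over all $g\in L^1\cap L^2$ with $\|f-g\|_{L^1}\leq\varepsilon$. This is the smallest nondecreasing function that can replace $h_f$ in \eqref{eq:st} once the constant $2$ is replaced by $A$. In particular, $\omega_{f,2}\leq h_f$.

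\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $n\geq1$, all $A\geq1$ and all nonzero $f\in L^1(\mathbb R^n)\cap L^2(\mathbb R^n)$,
$$\int_0^\infty\log_+\frac{\|f\|_{L^2}}{\omega_{f,A}(\varepsilon)}\,d\varepsilon\leq CA^3\|f\|_{L^1}.$$
\end{theorem}

By monotonicity, $\omega_{f,A}(\varepsilon)\geq e^{-o(1/\varepsilon)}$ as $\varepsilon\to0$. With $A=100$ this gives the Fact.

\begin{theorem}\label{thm:example}
Let $n\geq1$ and $\alpha>0$. Let $\theta:(0,1]\to[0,\infty)$ be nondecreasing with $\int_0^1\theta(\varepsilon)\varepsilon^{-1}d\varepsilon<\infty$. There is a real-valued, even $f\in L^1(\mathbb R^n)\cap L^2(\mathbb R^n)$ such that, for all sufficiently small $\varepsilon>0$,
$$\omega_{f,2}(\varepsilon)\leq e^{-\theta(\varepsilon)/\varepsilon}\qquad\mbox{and}\qquad h_f(\varepsilon)\geq\varepsilon^{\alpha}.$$
\end{theorem}

Corollary \ref{cor:test} follows at once from the two theorems. Theorem \ref{thm:example} also shows that \eqref{eq:st} can be very far from optimal for an individual $f$. Without changing the constants $2$, a term larger than $\varepsilon^{1/100}$ can sometimes be replaced by $\exp(-\varepsilon^{-1}\log^{-2}(1/\varepsilon))$.

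\subsection{Main Idea and Extensions.}
For Theorem \ref{thm:lower} we reverse the sign of $\widehat f$ on a half-space where it has $L^2$ norm $2^{-j}\|f\|_{L^2}$. The resulting perturbation need not be integrable. However, after a relatively small modification in $L^2$ it has finite $L^1$ norm $\varepsilon_j$, and we show that $\sum_j\varepsilon_j\lesssim\|f\|_{L^1}$. This inequality is a relative of Littlewood's conjecture, proved by Konyagin \cite{konyagin} and by McGehee, Pigno \& Smith \cite{mps}. As in \cite{mps}, we exploit bounded multipliers with one-sided spectrum. Truncation by an outer function is a standard tool in the interpolation of Hardy spaces, see \cite{kis}.

For Theorem \ref{thm:example} it is tempting to make $h_f$ itself small. On the line one can let $\widehat f$ vanish logarithmically slowly at the ends of an interval. For tensor products of such functions, however, the corners keep $h_f$ above $\exp(-\varepsilon^{-1/n})$. We instead take $\widehat f$ to be a superposition of long lacunary sums, which behave like Gaussian noise. A perturbation that escapes $D$ and $J$ must follow this noise in size and in sign. A perturbation that is small in $L^1$, but not exponentially small in $L^2$, has too few independent frequencies to do so. This is in the spirit of Chang's lemma \cite{chang} and of Bourgain's decomposition of a spectrum into dissociated sets \cite{bourgain}. To reach the exact integral test we need to save a logarithm, and for this we use an eigenvalue bound of the type studied by Bollob\'as, Lee \& Letzter \cite{bll}.

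The construction uses the monotonicity of $\theta$, and we do not treat irregular rates. For $1<p<2$ the corresponding question is elementary, and the barrier is a power. Define $\omega^{(p)}_{f,A}$ as above with $L^p$ in place of $L^1$, and let $p'=p/(p-1)$.

\begin{proposition}
Let $1<p<2$ and $A\geq2$. Every nonzero $f\in L^p\cap L^2$ satisfies $\omega^{(p)}_{f,A}(\varepsilon)\geq c\,\varepsilon^{p'/2}$ for some $c>0$ and all small $\varepsilon$. If $\widehat f$ is the indicator function of a cube, then $\omega^{(p)}_{f,A}(\varepsilon)\leq\varepsilon^{p'/2}$.
\end{proposition}

\section{Proofs}
We abbreviate $\|\cdot\|_{L^p}$ to $\|\cdot\|_p$.

\subsection{A Lemma.}
For $0\neq f\in L^1\cap L^2$ and $\lambda>0$ set
$$E(\lambda)=\|\min(|f|,\lambda)\|_2,\qquad N(\lambda)=\|\log_+(|f|/\lambda)\|_2 .$$

\begin{lemma}\label{lem:flip}
If $12A\,E(\lambda)\leq\sigma<\|f\|_2$, then
$\omega_{f,A}\big(CA^2\sigma N(\lambda)\big)\geq\sigma$, where $C$ is an absolute constant.
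\end{lemma}

\begin{proof}
Put $\eta=1/(12A)$. Note that $0<N(\lambda)<\infty$, since $E(\lambda)<\|f\|_2<\infty$. Choose $a\in\mathbb R$ so that the Fourier projection $\Pi$ onto $\{\xi_1>a\}$ gives $v=\Pi f$ the norm $\|v\|_2=\sigma$.

Let $\Phi$ be twice the Fourier projection of $\log_+(|f|/\lambda)$ onto $\{\xi_1<0\}$. Then $\Rem\Phi=\log_+(|f|/\lambda)$ and $\|\Phi\|_2=\sqrt2N(\lambda)$. The function $G=e^{-\Phi}$ satisfies
$$|Gf|=\min(|f|,\lambda),\qquad|1-G|\leq\min(2,|\Phi|).$$
On almost every line parallel to the $x_1$-axis, $G$ is the boundary value of a bounded analytic function in the lower half-plane. Multiplication by $G$ therefore preserves the $L^2$ functions with spectrum in $\{\xi_1\leq a\}$. Hence $\Pi(G(f-v))=0$, which we rewrite as
$$v=\Pi(Gf)+\Pi w,\qquad w=(1-G)v.$$
Here $\|\Pi(Gf)\|_2\leq E(\lambda)\leq\eta\sigma$. Moreover $\|w\|_2\leq2\sigma$ and $\|w\|_1\leq M:=\sqrt2\sigma N(\lambda)$.

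By Kolmogorov's weak-type inequality for the Hilbert transform and Fubini's theorem, $|\{|\Pi w|>s\}|\leq C_1M/s$ with an absolute constant $C_1$. Let $u$ be the restriction of $\Pi w$ to the set where $|\Pi w|>t$, with $t=\eta^2\sigma^2/(2C_1M)$. Then
$$\|\Pi w-u\|_2^2\leq\int_0^t2s\,\frac{C_1M}{s}\,ds=\eta^2\sigma^2,\qquad\|u\|_1\leq\frac{\|w\|_2^2}{t}\leq\frac{8C_1M}{\eta^2}.$$
In particular, $\|u-v\|_2\leq2\eta\sigma$.

The function $g_0=f-2v$ has $\widehat{g_0}=\pm\widehat f$ pointwise, so $D(f,g_0)=J(f,g_0)=0$. Both $D$ and $J$ are $1$-Lipschitz in their second argument, and $g=f-2u$ is within $4\eta\sigma$ of $g_0$ in $L^2$. Thus
\begin{equation}\label{eq:flip}
\|f-g\|_2-A\,D(f,g)-A\,J(f,g)\geq2\sigma-4\eta\sigma(1+2A)\geq\sigma,
\end{equation}
while $\|f-g\|_1\leq CA^2\sigma N(\lambda)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
The function $E$ is continuous and nondecreasing, with limits $0$ and $\|f\|_2$. For $j\geq1$ let $\lambda_j$ be the smallest solution of $12A\,E(\lambda_j)=2^{-j}\|f\|_2$. Since $E(\lambda/2)\geq E(\lambda)/2$, we have $\lambda_{j+1}\leq\lambda_j/2$. Lemma \ref{lem:flip} gives
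\begin{equation}\label{eq:levels}
\omega_{f,A}(\varepsilon_j)\geq2^{-j}\|f\|_2
\end{equation}
with $\varepsilon_j=CA^3E(\lambda_j)N(\lambda_j)$. Taking $g=-f$ shows that \eqref{eq:levels} also holds for $j=0$ with $\varepsilon_0=2\|f\|_1$.

Because the $\lambda_j$ decrease geometrically, for every $t\geq0$
$$\sum_{j\geq1}\Big(\frac{\min(t,\lambda_j)^2}{\lambda_j}+\lambda_j\log_+^2\frac t{\lambda_j}\Big)\leq Ct.$$
Setting $t=|f(x)|$ and integrating, we find
$$\sum_{j\geq1}E(\lambda_j)N(\lambda_j)\leq\sum_{j\geq1}\Big(\frac{E(\lambda_j)^2}{\lambda_j}+\lambda_jN(\lambda_j)^2\Big)\leq C\|f\|_1 .$$
Hence $\sum_{j\geq0}\varepsilon_j\leq CA^3\|f\|_1$. Given $\varepsilon>0$, apply \eqref{eq:levels} to the first $j$ with $\varepsilon_j\leq\varepsilon$. This yields
$$\log_+\frac{\|f\|_2}{\omega_{f,A}(\varepsilon)}\leq\#\{j\geq0:\varepsilon_j>\varepsilon\},$$
and the integral of the right-hand side is $\sum_j\varepsilon_j$.
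\end{proof}

\subsection{Two more Lemmas.}
We turn to Theorem \ref{thm:example}. For $F\in\mathbb R$ and $P\in\mathbb C$ let
$$\Delta(F,P)=\big((|F-P|-|F|)^2+(\Imn P)^2\big)^{1/2}.$$
This function is $2$-Lipschitz in each variable, and $|P|-2|F|\leq\Delta\leq\sqrt2|P|$. If $\widehat f$ is real-valued and $u=f-g$, then $\|\Delta(\widehat f,\widehat u)\|_2^2=D(f,g)^2+J(f,g)^2$.

\begin{lemma}\label{lem:point}
We have $\Delta(F,P)\geq0.9|P|$ unless
\begin{equation}\label{eq:bad}
F\Rem P>0,\qquad|\Rem P|>|P|/20\qquad\mbox{and}\qquad|P|/20<|F|<20|P|.
\end{equation}
\end{lemma}

\begin{proof}
If $F\Rem P\leq0$, then $|F-P|-|F|\geq|\Rem P|$, so $\Delta\geq|P|$. If $|\Rem P|\leq|P|/20$, use $\Delta\geq|\Imn P|$. If $|F|\leq|P|/20$, use $\Delta\geq|P|-2|F|$. If $|F|\geq20|P|$, then $|F-\Rem P|-|F|=\pm\Rem P$, and $|F-P|$ differs from $|F-\Rem P|$ by at most $|P|/38$. Thus $\Delta\geq|P|-|P|/38$.
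\end{proof}

We identify the characters of a torus $\mathbb T^d$ with the points of $\mathbb Z^d\subset\mathbb Q^d$. The words \emph{independent}, \emph{span} and \emph{rank} refer to this vector space when applied to characters. Tori carry their Haar probability measure. The next lemma is a version, without sharp constants, of the eigenvalue bounds for subgraphs of the discrete cube in \cite{bll}. We give a direct proof.

\begin{lemma}\label{lem:eig}
Let $\gamma_1,\dots,\gamma_r$ be independent characters, let $|a_\ell|\leq1$, and let $P$ be a trigonometric polynomial with at most $T$ terms. For every $\lambda\geq2$,
$$\Big\|P\sum_{\ell=1}^ra_\ell\gamma_\ell\Big\|_2\leq\Big(\frac r{\lambda\log\lambda}+\lambda\log\big((r+1)T\big)\Big)\|P\|_2.$$
\end{lemma}

\begin{proof}
Different cosets of the group generated by the $\gamma_\ell$ give orthogonal contributions. We may therefore assume that $P$ has spectrum $S_0\subset\mathbb Z^r$ and that $\gamma_\ell$ is the unit vector $e_\ell$. Let $S=S_0\cup\bigcup_\ell(S_0+e_\ell)$, so that $|S|\leq(r+1)T$.

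For $y\in S$, consider the points of $S$ that agree with $y$ in the first $\ell-1$ coordinates. Let $q_\ell(y)$ be the proportion of them that also agree with $y$ in coordinate $\ell$. Then $\prod_\ell q_\ell(y)=1/|S|$, and $q_\ell(y)+q_\ell(y+e_\ell)\leq1$ for $y\in S_0$. Put
$$\phi(q)=\frac1{\lambda\log\lambda}+\lambda\log\frac1q.$$
We claim that $\phi(q)\phi(q')\geq1$ whenever $q,q'>0$ and $q+q'\leq1$. Say $q\leq1/2$. If $q\leq1/\lambda$, then $\phi(q)\geq\lambda\log\lambda$, which suffices. Otherwise $\phi(q')\geq\lambda q\geq1$ and $\phi(q)\geq\lambda\log2\geq1$.

By the claim and the Cauchy--Schwarz inequality, every $v\in\ell^2(S)$ satisfies
\begin{align*}
\sum_{y\in S_0}\sum_\ell|\widehat P(y)||v(y+e_\ell)|&\leq\Big(\sum_{y,\ell}|\widehat P(y)|^2\phi(q_\ell(y))\Big)^{1/2}\Big(\sum_{y,\ell}|v(y)|^2\phi(q_\ell(y))\Big)^{1/2}\\
&=\Big(\frac r{\lambda\log\lambda}+\lambda\log|S|\Big)\|P\|_2\|v\|_{\ell^2}.
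\end{align*}
The lemma follows by duality.
\end{proof}

\subsection{A model problem.}
We fix the parameters of the construction. Increasing $\theta$, we may assume that $\theta(t)\geq\sqrt t$. Let $\mu=\min(\alpha,1)/2$. Fix $\psi\in C_c^\infty(0,1)$ with $0\leq\psi\leq1$ and $|\{\psi=1\}|\geq0.99$, and let $C_0=\sup_{y\in\mathbb R}\sum_{l\in\mathbb Z}|\widehat\psi(l+y)|$. Set
$$\tau(x)=\frac{4C_0}\mu\,\theta(1/x),\qquad b_k=K\max_{1\leq l\leq k}2^{l-k}\Big(\frac{\tau(l)}l+\tau(2^{l/2})\Big),$$
where $K\geq3$ is an absolute constant chosen in Lemma \ref{lem:model}. The assumptions on $\theta$ give $\sum b_k<\infty$ and $b_k/2\leq b_{k+1}\leq b_k$. Let $I_1,I_2,\dots$ be consecutive blocks of positive integers with $|I_k|=4^k$, and put
$$c_k=4^{-k}b_k,\qquad\sigma_k=2^{-k}b_k .$$

Now let $m$ be a large integer, and write $\varepsilon_m=\tau(m)/m$ from here on. Since $\tau$ is nonincreasing,
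\begin{equation}\label{eq:b}
b_k\geq K\varepsilon_m\frac mk\quad\mbox{if }k\leq m,\qquad b_k\geq K\varepsilon_mm\quad\mbox{if }2^k\leq m^2.
\end{equation}
Let $k_0=\lfloor\log_2m\rfloor$, fix $k_1\geq m$ with $\sum_{k>k_1}b_k\leq2^{-m}$, and let $I=I_{k_0}\cup\dots\cup I_{k_1}$. Given characters $z_\ell$, $\ell\in I$, of a torus, consider
$$F=F_0+\sum_{k=k_0}^{k_1}s_kc_k\sum_{\ell\in I_k}\Rem(\zeta_\ell z_\ell),$$
where $F_0$ is a real constant with $|F_0|\leq\sum b_k$, and where $0\leq s_k\leq1$ and $|\zeta_\ell|=1$. We call $F$ \emph{admissible} if there is a $j\in[k_0,m]$ such that
\begin{itemize}
\item $s_k=1$ for all $k\geq j$, and
\item if $j>k_0$, then $F_0=0$ and $s_k=0$ for all $k<j-1$.
\end{itemize}
We write $\|P\|_W=\sum_\gamma|\widehat P(\gamma)|$ for the Wiener norm. Constants in the $O$-notation may depend on $n,\alpha,\theta$, but not on $m$.

\begin{lemma}\label{lem:model}
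If $K$ is large enough, the following holds for all large $m$. Let the $z_\ell$ be independent characters of a torus, let $F$ be admissible, and let $\|P\|_W\leq\varepsilon_m$. Then
\begin{equation}\label{eq:model}
\|P\|_2\leq1.8\,\|\Delta(F,P)\|_2+O(2^{-m}).
\end{equation}
\end{lemma}

\begin{proof}
In this proof $C$ denotes absolute constants. Deleting the Fourier coefficients of modulus at most $c_m$ changes $P$ by at most $\sqrt{\varepsilon_mc_m}=O(2^{-m})$ in $L^2$. We may thus assume that $P\neq0$ and that all its nonzero coefficients exceed $c_m$ in modulus. By \eqref{eq:b}, it then has at most $4^m$ terms. Let $\nu$ be the probability measure with density $|P|^2/\|P\|_2^2$, and let $B$ be the set where \eqref{eq:bad} holds. We will show that, for a small absolute constant $\delta>0$,
\begin{equation}\label{eq:goal}
\nu\big(B\cap\{|P|>\delta\sigma_{m+1}\}\big)\leq0.6.
\end{equation}
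By Lemma \ref{lem:point} this gives $0.4\|P\|_2^2\leq0.9^{-2}\|\Delta(F,P)\|_2^2+\sigma_m^2$, and \eqref{eq:model} follows.

\medskip
\textit{Approximation by functions of few variables.} For a set $T\subset\mathbb Q^d$, let $w(T)$ be the sum of $|\widehat P(\gamma)|$ over the characters $\gamma\in T$. Start with $V_{j-1}=\{0\}$. For $k=j,\dots,m$ let $V_k$ maximize $w(V)-c_k\dim V$ among the subspaces $V\supset V_{k-1}$. Put $r_k=\dim V_k$, and let $P_k$ be the part of $P$ with frequencies in $V_k$. Since all coefficients exceed $c_m$, we have $P_m=P$.

Maximality gives $c_k(r_k-r_{k-1})\leq w(V_k)-w(V_{k-1})$. As $c_{k+1}\leq c_k/4$, it follows that
\begin{equation}\label{eq:rank}
\sum_{k=j}^mc_kr_k\leq\frac43\varepsilon_m .
\end{equation}
In particular $r_k\leq4^k/2$, by \eqref{eq:b}.

Let $2^k\beta_k$ be the supremum of $\|\sum a_\ell\gamma_\ell\|_{L^2(\nu)}$ over all sums of at most $r_k$ independent characters with $|a_\ell|\leq1$. We apply Lemma \ref{lem:eig}, in which the factor $\log((r+1)T)$ is now at most $4m$. The choice $\lambda=(r_k/m)^{1/2}$, or the trivial bound if $r_k<4m$, gives
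$$\beta_k^2\leq Cm\,r_k4^{-k}=Cm\,c_kr_k/b_k.$$
If $r_k\geq2^k>m^2$, we take $\lambda=(r_k/(m\log r_k))^{1/2}\geq r_k^{1/5}$ instead and gain a factor $\log r_k$, so that
$$\beta_k^2\leq Cm\,c_kr_k/(kb_k).$$
By \eqref{eq:b}, we therefore have $\beta_k^2\leq Cc_kr_k/(K\varepsilon_m)$ whenever $2^k\leq m^2$ or $r_k\geq2^k$. For the remaining $k$ we have $2^k>m^2$ and $\beta_k^2\leq Cm2^{-k}$. Using \eqref{eq:rank}, we conclude that
\begin{equation}\label{eq:beta}
\sum_{k=j}^m\beta_k^2\leq C\kappa,\qquad\kappa:=\frac1K+\frac1m .
\end{equation}

Next let $k<m$, and let $T$ be a set of frequencies of $P_{k+1}-P_k$. Comparing $V_k$ with the span of $V_k\cup T$ shows that $w(T)\leq c_k\rank T$. We use a theorem of Edmonds \cite{edmonds}: if a nonnegative weight on a finite set of vectors gives every subset a total weight at most its rank, then it is a convex combination of indicator functions of independent subsets. It follows that $(P_{k+1}-P_k)/c_k$ is a convex combination of sums of independent characters in $V_{k+1}$ with unimodular coefficients. Hence
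$$\|P_{k+1}-P_k\|_{L^2(\nu)}\leq c_k2^{k+1}\beta_{k+1}=2\sigma_k\beta_{k+1}.$$
Since $\sigma_{k+1}\leq\sigma_k/2$, we get $\sigma_k^{-1}\|P-P_k\|_{L^2(\nu)}\leq2\sum_{l=k}^{m-1}2^{k-l}\beta_{l+1}$. Young's convolution inequality and \eqref{eq:beta} give
\begin{equation}\label{eq:approx}
\sum_{k=j}^m\sigma_k^{-2}\|P-P_k\|_{L^2(\nu)}^2\leq C\kappa .
\end{equation}

\medskip
\textit{Small values of $P$.} For $j\leq k\leq m$ let $X_k=\{\delta\sigma_{k+1}<|P|\leq\delta\sigma_k\}$. We show that $F$ is usually too large on $X_k$ for \eqref{eq:bad} to hold.

Let $U_k$ be the span of $V_k$ and the $z_\ell$ with $\ell\in I\setminus I_k$. Choose a maximal set $I_k'\subset I_k$ whose characters are independent modulo $U_k$. Since the $z_\ell$, $\ell\in I$, are independent, we have $|I_k\setminus I_k'|\leq r_k$. The terms of $F$ indexed by $I_k\setminus I_k'$ thus add up to a function $R_k$ with $\|R_k\|_{L^2(\nu)}\leq\sigma_k\beta_k$. Define
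$$Z_k=\Big\{|P-P_k|+|R_k|>\frac{\delta\sigma_k}{100}\Big\},\qquad Y_k=\Big\{\frac{\delta\sigma_k}8\leq|P_k|\leq2\delta\sigma_k\Big\}.$$
By \eqref{eq:beta}, \eqref{eq:approx} and Chebyshev's inequality, $\sum_k\nu(Z_k)\leq C\kappa/\delta^2$. Since $\sigma_{k+1}\geq\sigma_k/4$,
$$(B\cap X_k)\setminus Z_k\subset Y_k\cap\{|F-R_k|\leq21\delta\sigma_k\}.$$

Let $h$ be a Haar-random element of the subgroup on which all characters in $U_k$ equal $1$. Translation by $h$ preserves $Y_k$ and all terms of $F$ outside $I_k$. The random variables $z_\ell(h)$, $\ell\in I_k'$, are stochastically independent and uniform on the circle. For fixed $x$, the value $(F-R_k)(x+h)$ is therefore a constant plus $c_k$ times a sum of at least $4^k/2$ independent random cosines. By the Berry--Esseen theorem, it has modulus at most $21\delta\sigma_k$ with probability at most $C(\delta+2^{-k})$. This is at most $C\delta$ for large $m$. Averaging over $h$, we obtain
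$$\int_{(B\cap X_k)\setminus Z_k}|P|^2\leq C\delta\,(\delta\sigma_k)^2|Y_k|\leq C\delta\int_{Y_k}|P_k|^2\leq C\delta\int_{Y_k}|P|^2 .$$
The last step is Jensen's inequality: $P_k$ is the average of the translates of $P$ over the annihilator of $V_k\cap\mathbb Z^d$, and $Y_k$ is invariant under this group.

On $Y_k\setminus Z_k$ we have $\delta\sigma_k/16\leq|P|\leq4\delta\sigma_k$, so each point lies in at most $7$ of these sets. Hence $\sum_k\nu(Y_k)\leq7+\sum_k\nu(Z_k)$, and
\begin{equation}\label{eq:small}
\sum_{k=j}^m\nu(B\cap X_k)\leq C\delta+C\kappa/\delta^2 .
\end{equation}

\medskip
\textit{Large values of $P$.} Let $X=\{|P|>\delta\sigma_j\}$, and assume $K\geq1/\delta$. If $j=k_0$, then $X$ is empty, because \eqref{eq:b} gives $|P|\leq\varepsilon_m\leq\sigma_{k_0}/K$.

Suppose that $j>k_0$. Among the $z_\ell$, $\ell\in I$, choose a maximal family that is independent modulo $V_j$. At most $r_j$ terms of $F$ are left out, and their coefficients are at most $c_{j-1}\leq8c_j$. Their sum $R$ thus satisfies $\|R\|_{L^2(\nu)}\leq8\sigma_j\beta_j$. The set
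$$Z=\{|P-P_j|+|R|>\delta\sigma_j/100\}$$
has $\nu(Z)\leq C\kappa/\delta^2$. On $(B\cap X)\setminus Z$, both $|P-P_j|$ and $|R|$ are less than $|P|/100$. There we have $|P_j|\geq0.99|P|$ and, by \eqref{eq:bad}, $(F-R)\Rem P_j>0$.

There is a point $h$ of the torus at which all characters in $V_j$ equal $1$ and all the chosen $z_\ell$ equal $-1$. Translation by $h$ preserves $P_j$ and, since $F_0=0$, reverses the sign of $F-R$. Consequently
\begin{equation}\label{eq:large}
\int_{(B\cap X)\setminus Z}|P|^2\leq\frac1{0.99^2}\int_{(F-R)\Rem P_j>0}|P_j|^2\leq\frac{\|P_j\|_2^2}{2\cdot0.99^2}\leq0.52\|P\|_2^2 .
\end{equation}

\medskip
\textit{Conclusion.} By \eqref{eq:small} and \eqref{eq:large}, the left-hand side of \eqref{eq:goal} is at most $0.52+C\delta+C\kappa/\delta^2$. We choose first $\delta$ small, then $K$ large, and finally $m$ large.
\end{proof}

Sufficiently lacunary frequencies on the circle can stand in for independent characters.

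\begin{lemma}\label{lem:circle}
For every large $m$ there is an $M_m$ with the following property. Suppose that the integers $y_\ell$, $\ell\in I$, satisfy no nontrivial linear relation with integer coefficients of modulus at most $M_m$. Let $z_\ell(t)=e^{2\pi iy_\ell t}$. Then \eqref{eq:model} holds on $\mathbb R/\mathbb Z$ for all admissible $F$ and all $P$ with $\|P\|_W\leq\varepsilon_m$.
\end{lemma}

\begin{proof}
As before, it suffices to treat polynomials $P$ with at most $4^m$ terms. We claim that \eqref{eq:model} holds for these with the error term increased by $2^{-m}$. If not, then for some fixed $m$ there is a sequence of counterexamples along which every given nontrivial relation among the $y_\ell$ eventually fails.

Allowing zero coefficients, we list the $y_\ell$ and the frequencies of $P$ as a vector $\mathbf y\in\mathbb Z^d$, where $d=|I|+4^m$. Pass to a subsequence along which $j$ is constant and the coefficients of $F$ and $P$ converge. By a diagonal argument we may also assume that, for each $v\in\mathbb Z^d$, the equation $v\cdot\mathbf y=0$ is eventually true or eventually false.

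The $v$ for which it is eventually true form a subgroup $\Gamma$, and $\mathbb Z^d/\Gamma$ is torsion-free. Thus $\Gamma^\perp\subset\mathbb T^d$ is a torus, and the coordinates indexed by $I$ are independent characters on it. The image of Lebesgue measure under $t\mapsto t\mathbf y\in\mathbb T^d$ converges weakly to the Haar measure of $\Gamma^\perp$, because its Fourier coefficients converge. The squares of both norms in \eqref{eq:model} are integrals of functions that are jointly continuous in the coefficients and the point of $\mathbb T^d$. Passing to the limit contradicts Lemma \ref{lem:model}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}
\begin{proof}
\textit{The function.} Define $\rho>1$ by $\rho^{n/2}=2^{1-\mu}$. Let $\chi$ be smooth and radial, with $0\leq\chi\leq1$, equal to $1$ for $|\xi|\leq1$ and to $0$ for $|\xi|\geq\rho$. Put $\chi_k(\xi)=\chi(\rho^{-k}\xi)$ and
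\begin{equation}\label{eq:f}
\widehat f(\xi)=\sum_{k=1}^\infty c_k\,\chi_k(\xi)\sum_{\ell\in I_k}\cos(2\pi x_\ell\xi_1).
\end{equation}
Here $x_1=1$, and the ratios $x_{\ell+1}/x_\ell\geq3$ are integers to be chosen. The function $f$ is real and even, and $\|f\|_1\leq\|\widehat\chi\|_1\sum b_k$. The $k$-th term of \eqref{eq:f} has $L^2$ norm $O(\sigma_k\rho^{kn/2})=O(2^{-\mu k})$. Thus $f\in L^2$ and
\begin{equation}\label{eq:tail}
\int_{|\xi|>\rho^m-1}|\widehat f|^2\,d\xi=O(4^{-\mu m}).
\end{equation}

For large $m$, let $q=q(m)$ be the smallest $x_\ell$ with $\ell\in I_{k_0}$. We require that
\begin{enumerate}
\item[(a)] on every segment of length $1/q$, each $\chi_k$ varies by at most $2^{-m}$, and so does the sum of the terms $k<k_0$ in \eqref{eq:f};
\item[(b)] $x_{\ell+1}/x_\ell>2M_m$ for all $\ell\in I$.
\end{enumerate}
Since $k_0\to\infty$ as $m\to\infty$, these conditions impose on each $x_\ell$ finitely many lower bounds in terms of its predecessors. They can therefore be met inductively. By (b), the integers $y_\ell=x_\ell/q$, $\ell\in I$, satisfy the hypothesis of Lemma \ref{lem:circle}.

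\medskip
\textit{The stability estimate.} Let $u=f-g$ with $\|u\|_1\leq\varepsilon_m/C_0$. For $\xi\in\mathbb R^n$ and $0\leq t\leq1$, put
$$\xi(t)=\xi+te_1/q,\qquad P(t)=\psi(t)\,\widehat u(\xi(t)).$$
The function $P$ is a superposition, of total weight $\|u\|_1$, of functions $\psi(t)e^{2\pi iyt}$. Each of these has Wiener norm at most $C_0$ on $\mathbb R/\mathbb Z$. Hence $\|P\|_W\leq\varepsilon_m$.

Suppose that $|\xi|\leq\rho^m$, and let $j\geq k_0$ be minimal with $|\xi|\leq\rho^j$. Set $s_k=\chi_k(\xi)$ and $\zeta_\ell=e^{2\pi ix_\ell\xi_1}$, and let $F_0$ be the value at $\xi$ of the terms $k<k_0$ in \eqref{eq:f}. The resulting $F$ is admissible. By (a) and the choice of $k_1$, we have $\widehat f(\xi(t))=F(t)+O(2^{-m})$. Since $1.8^2<3.5$, Lemma \ref{lem:circle} gives
\begin{equation}\label{eq:local}
\int_0^1|P(t)|^2dt\leq3.5\int_0^1\Delta\big(\widehat f(\xi(t)),P(t)\big)^2dt+O(4^{-m}).
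\end{equation}
For $|\xi|>\rho^m$ we use the pointwise bound $|P|\leq\Delta(F,P)+2|F|$. It gives \eqref{eq:local} with the error term $O\big(\int_0^1|\widehat f(\xi(t))|^2dt\big)$ instead.

Where $\psi(t)=1$, the integrand on the right of \eqref{eq:local} is $\Delta(\widehat f,\widehat u)^2$ evaluated at $\xi(t)$. On the remaining set of $t$, which has measure at most $0.01$, it is at most $2|\widehat u(\xi(t))|^2$. We integrate over $\xi\in\mathbb R^n$ and use \eqref{eq:tail} and $\rho^{mn}4^{-m}=4^{-\mu m}$. The result is
$$0.99\|u\|_2^2\leq3.5\big(D(f,g)^2+J(f,g)^2\big)+0.07\|u\|_2^2+O(4^{-\mu m}).$$
As $3.5/0.92<4$, we have proved that $\omega_{f,2}(\varepsilon_m/C_0)=O(2^{-\mu m})$.

Given a small $\varepsilon$, take $m=\lceil3\theta(\varepsilon)/(\mu\varepsilon)\rceil$. We have $\theta(\varepsilon)/\varepsilon\to\infty$ and $\theta(\varepsilon)\to0$ as $\varepsilon\to0$. So $m$ is large and $m\leq4\theta(\varepsilon)/(\mu\varepsilon)\leq1/\varepsilon$. Since $\theta$ is nondecreasing, $\varepsilon m\leq4\theta(1/m)/\mu$, that is, $\varepsilon\leq\varepsilon_m/C_0$. Therefore
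$$\omega_{f,2}(\varepsilon)=O\big(8^{-\theta(\varepsilon)/\varepsilon}\big),$$
and this is at most $e^{-\theta(\varepsilon)/\varepsilon}$ for small $\varepsilon$.

\medskip
\textit{The size of $h_f$.} Let $k$ be large, and consider a unit segment parallel to $e_1$ in the annulus $\rho^{k-1}<|\xi|<\rho^k$. On it, $\chi_l=0$ for $l<k-1$ and $\chi_l=1$ for $l\geq k$, while $\chi_{k-1}$ is constant up to $O(\rho^{-k})$. We use orthogonality and the equivalence of the $L^2$ and $L^4$ norms of lacunary series \cite[Chapter V]{zyg}. They show that $\int|\widehat f|^2\gtrsim\sigma_k^2$ and $\int|\widehat f|^4\lesssim\sigma_k^4$ over the segment. For a suitable constant $C$, at least half of the first integral therefore comes from $\{|\widehat f|\leq C\sigma_k\}$.

Disjoint segments of this kind fill a volume $\gtrsim\rho^{kn}$. Since $k^{-3/2}\lesssim b_k\leq b_1$, we get
$$h_f(Cb_12^{-k})\gtrsim\sigma_k\rho^{kn/2}\gtrsim k^{-3/2}2^{-\mu k}.$$
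As $\mu<\alpha$ and $h_f$ is nondecreasing, $h_f(\varepsilon)\geq\varepsilon^\alpha$ for all small $\varepsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:decay}}
\begin{proof}
We may assume that $A\geq1$ and $\beta>0$. The decay of $f$ gives $E(\lambda)\lesssim\lambda^{1-n/(2s)}$ and $N(\lambda)\lesssim\lambda^{-n/(2s)}$. For small $\lambda$ we apply Lemma \ref{lem:flip} with $\sigma$ a large constant multiple of $\lambda^{1-n/(2s)}$. This gives $\omega_{f,A}(C'\lambda^{1-n/s})\geq\lambda^{1-n/(2s)}$. Letting $\lambda\to0$, we obtain $\beta(1-n/s)\leq1-n/(2s)$.
\end{proof}

\subsection{Proof of the Proposition}
\begin{proof}
Let $\xi_0$ be an $L^2$-Lebesgue point of $\widehat f$ with $\widehat f(\xi_0)\neq0$, and let $\eta=1/(12A)$. Choose $\varphi\in C_c^\infty$ that approximates the indicator function of the unit ball in $L^2$ with relative error at most $\eta$. Put
$$\widehat u(\xi)=\widehat f(\xi_0)\,\varphi\Big(\frac{\xi-\xi_0}r\Big),\qquad\widehat v=\widehat f\cdot1_{\{|\xi-\xi_0|<r\}}.$$
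For small $r$ we have $\|u-v\|_2\leq2\eta\|v\|_2$. Thus \eqref{eq:flip} holds for $g=f-2u$ and $\sigma=\|v\|_2\sim r^{n/2}$. Since $\|u\|_p\sim r^{n/p'}$, the lower bound follows.

Now let $\widehat f=1_Q$ for a cube $Q$. Outside $Q$, and at the points of $Q$ where $\Rem\widehat g\geq0$,
$$|\widehat f-\widehat g|\leq\big||\widehat f|-|\widehat g|\big|+\sqrt2\,|\Imn\widehat g|.$$
At all other points $|\widehat f-\widehat g|>1$, so that $|\widehat f-\widehat g|^2\leq|\widehat f-\widehat g|^{p'}$. The Hausdorff--Young inequality then gives $\|f-g\|_2\leq D(f,g)+\sqrt2J(f,g)+\|f-g\|_p^{p'/2}$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{al} R. Alaifari, I. Daubechies, P. Grohs and R. Yin, Stable phase retrieval in infinite dimensions, Found. Comput. Math. 19 (2019), 869--900.

\bibitem{bll} B. Bollob\'as, J. Lee and S. Letzter, Eigenvalues of subgraphs of the cube, European J. Combin. 70 (2018), 125--148.

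\bibitem{bourgain} J. Bourgain, On arithmetic progressions in sums of sets of integers, in: A Tribute to Paul Erd\H{o}s, Cambridge University Press, 1990, 105--109.

\bibitem{cahill} J. Cahill, P. G. Casazza and I. Daubechies, Phase retrieval in infinite-dimensional Hilbert spaces, Trans. Amer. Math. Soc. Ser. B 3 (2016), 63--76.

\bibitem{chang} M.-C. Chang, A polynomial bound in Freiman's theorem, Duke Math. J. 113 (2002), 399--419.

\bibitem{edmonds} J. Edmonds, Matroids and the greedy algorithm, Math. Programming 1 (1971), 127--136.

\bibitem{grohs} P. Grohs, S. Koppensteiner and M. Rathmair, Phase retrieval: uniqueness and stability, SIAM Review 62 (2020), 301--350.

\bibitem{ingham} A. E. Ingham, A note on Fourier transforms, J. London Math. Soc. 9 (1934), 29--32.

\bibitem{kis} S. V. Kislyakov, Interpolation of $H^p$-spaces: some recent developments, Israel Math. Conf. Proc. 13 (1999), 102--140.

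\bibitem{konyagin} S. V. Konyagin, On the Littlewood problem, Izv. Akad. Nauk SSSR Ser. Mat. 45 (1981), 243--265.

\bibitem{mps} O. C. McGehee, L. Pigno and B. Smith, Hardy's inequality and the $L^1$ norm of exponential sums, Ann. of Math. 113 (1981), 613--618.

\bibitem{railo} J. Railo, A note on the Fourier magnitude data and Sobolev embeddings, arXiv:2404.13329.

\bibitem{stein} S. Steinerberger, On the stability of Fourier phase retrieval, J. Fourier Anal. Appl. 28 (2022), Paper No. 29; arXiv:2004.06671.

\bibitem{zyg} A. Zygmund, Trigonometric Series, Vol. I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
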